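\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\BR}{\mathsf{BR}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ISV}{\mathit{ISV}}
\newcommand{\one}{\mathbf{1}}

\title{Ambiguous Commitments Without Ambiguity Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a leader who plays several Stackelberg games and may couple them by committing to a set of strategy profiles, which she evaluates in the worst case. Collina, Derr and Roth gave examples in which this beats the best separate commitments against maxmin followers. We show that the phenomenon needs neither ambiguity aversion nor special games. Each follower responds to the set of leader strategies in his own game, by a rule that the leader knows. We call the rule \emph{regular} if it avoids strictly dominated strategies, is convex-valued, and has a closed graph under translations of the set. Maxmin, minimax regret, and the Bayesian rules of Laplace and of maximum entropy are all regular.

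We first prove that no regular rule is safe. For every $C$ there is one game, two copies of which have a coupling gap above $C$ against all regular rules, even rules tailored to the leader's payoffs. We then prove that the advantage is generic. Fix nondegenerate follower payoffs and any regular rules. For all leader payoffs outside finitely many hyperplanes, coupling is strictly better whenever two of the Stackelberg strategies use at least four actions, or three of them use at least three. We find the exact condition on the support sizes under which such a theorem holds. For $k\ge2$ games with $n\ge2$ leader actions each and nonnegative leader payoffs, the smallest worst-case gap achieved by any rule that ignores the leader's payoffs is exactly $n(k-1)/k$. Finally, two followers who see the whole commitment and have uncertainty-averse preferences are exploited in almost every pair of games with supports of size at least three, unless both are locally Bayesian with a common prior.
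\end{abstract}

\section{Introduction}

A Stackelberg leader normally announces one mixed strategy. She could instead announce a set of mixed strategies and leave the selection to an opaque third party. If she judges the set by its worst case, this gains her nothing against one maxmin follower who is free to randomize. Collina, Derr and Roth~\cite{CDR} discovered that the picture changes when she plays several games. By \emph{coupling} her ambiguous commitments, so that the third party cannot select badly in all games at once, she can earn unboundedly more than the sum of her Stackelberg values.

The evidence for this coupling advantage consists of a few hand-built games, played against followers who treat the worst possibility as certain. This leaves two basic questions. Is the advantage a defect of maxmin, which a follower could avoid by adopting a better decision rule? And does it occur in ordinary games, or only in games designed to exhibit it?

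We answer both questions for a class of rules that we call regular. A regular follower looks at the set of strategies that the leader may use in his own game. He avoids strictly dominated responses, accepts any mixture of responses that he accepts, and reacts upper hemicontinuously when the set is translated. He need not be pessimistic, and he may be a Bayesian. Ambiguity is useless against one such follower. Against two, we show that a single game defeats every regular rule. We also show that, for any fixed regular rules, coupling is strictly profitable in almost all games whose Stackelberg strategies randomize over enough actions. With two games, four actions each are enough.

For intuition, consider an auditor who tells each of three firms that its audit probability may be anything in $[0,1]$. Suppose that each firm is a Bayesian with a uniform prior, and so acts as if the probability were $1/2$. The auditor can make all three announcements true by letting a third party choose one firm to audit. She then obtains the deterrence of $3/2$ audits for the price of one. The firms might lower their estimate to $1/3$. But then an auditor who lives on fines, and wants to be underestimated, makes the same announcements and has exactly two firms audited. No estimate is right for both auditors.

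This story uses three followers, a very simple rule, and a leader chosen to suit that rule. For a general rule we have no formula for the response. Our first tool is therefore topological: by translating a set of fixed shape, the leader can \emph{steer} a regular follower to the action she wants. Our second tool is to hide the point of the set that she likes best among \emph{decoys}, which leaders with other payoffs would like best. The follower cannot give much weight to all of these points, and coupling lets the leader profit from the one that he neglects.

Our results have three limitations. As in~\cite{CDR}, the leader knows how her followers decide. Most of our commitments come from fixed point theorems, and we do not claim that they can be found efficiently. Finally, although the gain in a generic game is strict, it may be small.

\subsection{Overview of Our Contributions}

\begin{itemize}
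\item In Section~\ref{sec:model}, we extend the model of~\cite{CDR} to general decision rules and define regularity.
\item In Section~\ref{sec:every}, we construct a game with $n$ leader actions, $k$ copies of which have an arbitrarily large coupling gap against all regular rules (Theorem~\ref{thm:every}). This works for all $n,k\ge2$ except $n=k=2$, where it is impossible. The rules may depend on the leader's payoffs, and none of the three regularity conditions can be dropped.
\item In Section~\ref{sec:generic}, we fix nondegenerate follower payoffs and regular rules, and vary the leader's payoffs. Let $d_i+1$ be the support size of the Stackelberg strategy in game $i$. Outside finitely many hyperplanes, there is a coupling advantage whenever
\[
\kappa:=\sum_{i:\,d_i\ge2}\Big(1-\frac1{d_i}\Big)>1
\]
(Theorem~\ref{thm:generic}). We bound the gain from below with constants that do not depend on the rules. For every list of support sizes with $\kappa\le1$, the conclusion fails on an open set of leader payoffs for suitable followers (Theorem~\ref{thm:sharp}).
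\item In Section~\ref{sec:least}, we drop regularity and require only that responses do not depend on the leader's payoffs. For nonnegative leader payoffs, the worst-case gap of every such rule is at least $n(k-1)/k$. Laplace's rule attains this bound (Theorem~\ref{thm:least}).
\item In Section~\ref{sec:urn}, two followers see the whole commitment and have uncertainty-averse preferences over a finite urn. In almost every pair of games with supports of size at least three, there is a coupling advantage unless both followers are indifferent to all small fair bets under one common prior (Theorem~\ref{thm:urn}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|l l}
Followers' rules & Games & Result\\ \hline
Maxmin & One game & Unbounded gap \cite{CDR}\\
Regular, may depend on leader's payoffs & One game for all rules & Unbounded gap (Theorem~\ref{thm:every})\\
Regular, fixed in advance & Almost all with $\kappa>1$ & Strict advantage (Theorem~\ref{thm:generic})\\
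Arbitrary, fixed in advance & Worst case, $u_L\ge0$ & Gap $\ge n(k-1)/k$ (Theorem~\ref{thm:least})
\end{tabular}
\caption{The coupling advantage when each follower responds to the set in his own game.}
\end{table}

\section{Related Work}

The deliberate use of ambiguity has been studied in mechanism design~\cite{BoseRenou,DKM}, persuasion~\cite{BLL} and contracting~\cite{DFPS}, and recently in strategic classification~\cite{HR} and budget-balanced payment rules~\cite{Odahara}. The agents in these works evaluate worst cases, following~\cite{GS}. Randomization is a known defense for a single agent~\cite{Raiffa,Kuzmics}, and it removes the gain in contracting~\cite{DFPS} and in Stackelberg games~\cite{CDR}. Cheng~\cite{Cheng} proves a corresponding result for a maxmin sender and one dynamically consistent receiver, and notes that it extends to all uncertainty-averse receivers.

The closest work to ours is~\cite{CDR}. We take from it the coupled model, the leader's worst-case objective and the benchmark. Its airport example also contains the idea behind Lemma~\ref{lem:couple}, that only one game at a time should be exposed to a costly selection. All of its results on ambiguous commitments concern maxmin followers.

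Milder attitudes are treated by Cheng, Klibanoff, Mukerji and Renou~\cite{CKMR}. Their single receiver has smooth ambiguity-averse preferences, and they show that ambiguity generically helps in a class of threshold games. Their sender must not be too ambiguity-averse, whereas our leader takes the worst case and our followers need not be averse at all. The proof of Theorem~\ref{thm:urn} shares with~\cite{Cheng,CKMR} the idea of moving an agent's effective belief by making his payoff ambiguous. It combines this with the theory of betting between agents with convex preferences~\cite{BCGT,RSS}.

It has long been known that recipes for turning ignorance into a prior depend on how the states are described~\cite{Milnor,HK}. The auditor story is a version of this observation. Our results concern all regular rules, Bayesian or not, and identify games in which the leader profits. The decoy argument is reminiscent of Maskin and Tirole's theorem that a privately informed principal generically gains from pooling with her other types~\cite{MT}, although our leader has no types and her gain holds in the worst case. Rules that ignore the opponent's payoffs are called uncoupled in~\cite{HM}, a term that we avoid here. The auxiliary player in our fixed point arguments is the price player of Arrow and Debreu~\cite{AD}.

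\section{Model}\label{sec:model}

\subsection{Coupled Commitments}

A leader plays $k$ games, each against a different follower. In game $i$ she has $n_i$ actions, the follower has $m_i$ actions, and the payoff matrices are $u_{L_i},u_{F_i}\in\reals^{n_i\times m_i}$. We drop the index when only one game is in view. We write $\Delta_n$ for the simplex on $n$ actions and identify actions with point masses. Let $U_L(p,y)=p^\top u_Ly$ and $U_F(p,y)=p^\top u_Fy$, also when $p$ is an arbitrary vector, and let $\BR(p)=\argmax_{y\in\Delta_m}U_F(p,y)$.

\begin{definition}[Individualized Stackelberg Value \cite{CDR}]
The Stackelberg value of game $i$ is $V_i^*=\max_p\max_{y\in\BR(p)}U_{L_i}(p,y)$, and a maximizing $p$ is a \emph{Stackelberg strategy}. We set $\ISV=\sum_iV_i^*$.
\end{definition}

\begin{definition}[Coupled Commitment]
A \emph{coupled commitment} is a nonempty closed convex set $P\subseteq\Delta_{n_1}\times\dots\times\Delta_{n_k}$. We write $P_i$ for its projection on game $i$.
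\end{definition}

This is the coupled game of~\cite{CDR} in which a leader action is a tuple of actions, one per game. Payoffs depend on a distribution over tuples only through its marginals, so we record only those.

\subsection{Decision Rules}

\begin{definition}[Decision Rule and Value]
A \emph{decision rule} $\rho$ assigns to each nonempty closed convex $K\subseteq\Delta_n$ a nonempty set $\rho(K)\subseteq\Delta_m$ of \emph{responses}. Given rules $\rho_1,\dots,\rho_k$, let
\[
W(P)=\inf_{y_1\in\rho_1(P_1),\dots,y_k\in\rho_k(P_k)}\ \min_{p\in P}\ \sum_iU_{L_i}(p_i,y_i),\qquad W^*=\sup_PW(P).
\]
There is a \emph{coupling advantage} if $W^*>\ISV$. If $\ISV>0$, the \emph{coupling gap} is $W^*/\ISV$.
\end{definition}

Ties are broken against the leader in $W^*$ and in her favor in $\ISV$. Our lower bounds therefore hold under every tie-breaking rule. We prove our upper bounds for every choice of responses as well.

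Follower $i$ responds to $P_i$ alone. A maxmin follower does so automatically. So does any follower who disregards distinctions that are irrelevant to his payoffs, and any follower who is told only about his own game. Some restriction of this kind is needed, because followers who all best respond to one common point of $P$ hold the leader to $\ISV$. We return to this in Section~\ref{sec:urn}.

\begin{definition}[Regular Rule]
A rule $\rho$ is \emph{regular} if the following hold for every $K$.
\begin{enumerate}[label=(R\arabic*)]
\item Every $y\in\rho(K)$ lies in $\BR(p)$ for some $p\in K$.
\item The set $\rho(K)$ is convex.
\item If $z_t\to0$, $K+z_t\subseteq\Delta_n$, $y_t\in\rho(K+z_t)$ and $y_t\to y$, then $y\in\rho(K)$.
\end{enumerate}
\end{definition}

By the minimax theorem, (R1) says exactly that no response is strictly dominated on $K$. It also makes ambiguity useless when $k=1$: if $y\in\BR(p)$ with $p\in K$, the leader's worst case is at most $U_L(p,y)\le V^*$.

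\begin{lemma}[Standard Rules are Regular]\label{lem:examples}
The rule $\rho(K)=\argmax_yJ(K,y)$ is regular for each of the following objectives.
\begin{enumerate}[(a)]
\item Maxmin~\cite{GS}: $\min_{p\in K}U_F(p,y)$.
\item Minimax regret~\cite{Savage}: $\min_{p\in K}\big(U_F(p,y)-\max_bU_F(p,b)\big)$.
\item Smooth ambiguity aversion~\cite{KMM}: $\mathbb E\,\phi(U_F(p,y))$, where $p$ is uniform on $K$ and $\phi:\reals\to\reals$ is concave and strictly increasing.
\item Bayesian: $U_F(c(K),y)$, where $c(K)$ is the centroid of $K$ (Laplace's rule), its Steiner point, or its point of maximum entropy.
\item Any convex combination of the above, such as the contraction model of~\cite{GHTV}.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Ambiguity-seeking rules such as maxmax generally violate (R2).

\subsection{Coupling Given Sets}

Responses depend only on the projections, so the leader can choose the sets $P_i$ first and couple them afterwards.

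\begin{lemma}[Best Coupling]\label{lem:couple}
Let $P_1,\dots,P_k$ be nonempty compact convex sets, and let $f_i$ be an affine function with range $[\ell_i,h_i]$ on $P_i$. The maximum of $\min_{p\in P}\sum_if_i(p_i)$ over coupled commitments $P$ with these projections is
\[
\min_j\Big(\ell_j+\sum_{i\ne j}h_i\Big)=\sum_ih_i-\max_j\,(h_j-\ell_j).
\]
\end{lemma}
\begin{proof}
For each $j$, any such $P$ contains a point with $f_j(p_j)=\ell_j$. This gives the upper bound. Conversely, choose $q_i\in P_i$ with $f_i(q_i)=h_i$. Let $P$ be the convex hull of all profiles in $\prod_iP_i$ that differ from $(q_1,\dots,q_k)$ in at most one coordinate. This set is compact, has the right projections, and attains the bound.
\end{proof}

We use two classical results. \emph{Kakutani's theorem}~\cite{Kakutani} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and a closed graph, has a fixed point. The \emph{Minkowski--Radon inequality} (see~\cite{Grunbaum}) states that if $K$ is compact and convex of dimension at most $r$, with centroid $c$ taken in its affine hull, then
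\begin{equation}\label{eq:MR}
\text{for every }x\in K\text{ there is }x'\in K\text{ with }\quad c=\tfrac1{r+1}\,x+\tfrac r{r+1}\,x'.
\end{equation}

\section{Coupling Advantage Against Every Regular Rule}\label{sec:every}

In this section the game is fixed first. The followers may then choose their rules with full knowledge of the leader's payoffs.

\subsection{One Game for All Rules}

\begin{theorem}\label{thm:every}
Let $n,k\ge2$ and $0<\delta<\frac1{6(n+1)}$. There is a game with $n$ leader actions such that, for $k$ copies of it and all regular rules $\rho_1,\dots,\rho_k$,
\[
\ISV=k(n+1)\delta\qquad\text{and}\qquad W^*\ge\frac{(n-1)(k-1)-1}{n(n+1)}.
\]
Hence, unless $n=k=2$, the coupling gap tends to infinity as $\delta\to0$, uniformly over regular rules.
\end{theorem}

\begin{proof}
The leader's actions are $1,\dots,n$. The follower either abstains, which we call stake $0$, or places a bet $(a,j)$ on a leader action $a$ with a stake $j\in\{1,\dots,n+1\}$. Table~\ref{tab:game} gives the payoffs. Note that the leader's payoff depends on the stake $j$ and not on $a$.

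\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c c c}
 & abstain & $(a,j)$ with $j\le n$ & $(a,j)$ with $j=n+1$\\ \hline
$U_F(p,\cdot)$ & $0$ & $j(p_a-\frac1n)-\delta\frac{j(j+1)}2$ & $j(p_a-\frac1n)-\delta\frac{j(j+1)}2$\\
$U_L(p,\cdot)$ & $0$ & $p_j-\frac1n$ & $0$
\end{tabular}
\caption{Expected payoffs in the betting game.}\label{tab:game}
\end{table}

Let $t(p)=\max_ap_a-1/n$. Raising the stake from $j-1$ to $j$ changes the follower's best payoff by $t(p)-j\delta$. So a stake $j\le n$ is optimal exactly when $j\delta\le t(p)\le(j+1)\delta$, and stake $n+1$ is optimal exactly when $t(p)\ge(n+1)\delta$. In particular:
\begin{enumerate}[(i)]
\item a best response uses one stake or two consecutive stakes;
\item a bet on $a$ is a best response to $p$ only if $p_a>1/n$.
\end{enumerate}
When a stake $1\le j\le n$ is optimal, the leader earns $p_j-1/n\le t(p)\le(n+1)\delta$. Equality holds for $j=n$ if $p_n=1/n+(n+1)\delta$ and the other coordinates are equal. Thus $V^*=(n+1)\delta$.

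Fix a regular rule $\rho$. Put $\theta=1/(n+1)$ and $K(p)=(1-\theta)p+\theta\Delta_n$ for $p\in\Delta_n$. These sets are translates of each other, so $p\mapsto\rho(K(p))$ has nonempty convex values and a closed graph.

\emph{Step 1: at some translate, abstaining is a response.} Let $y(a)$ be the probability that $y$ bets on $a$. Kakutani's theorem gives a pair $(p^0,y)$ with
\[
p^0\in\argmin_{p\in\Delta_n}\sum_ap_a\,y(a)\qquad\text{and}\qquad y\in\rho(K(p^0)).
\]
By (R1), $y\in\BR(x)$ for some $x\in K(p^0)$. Suppose that $y(a)>0$ for some $a$. By (ii), $x_a>1/n>\theta$, so $p^0_a>0$. Hence $a$ minimizes $y(\cdot)$, and $y$ bets on every action with positive probability. By (ii) again, every coordinate of $x$ exceeds $1/n$, which is impossible. So $y$ abstains with probability one.

\emph{Step 2: moving to a favorable stake.} Choose $l$ with $p^0_l\ge1/n$. Let $e_l$ be the point mass on $l$, and put $p^s=(1-s)p^0+se_l$ for $s\in[0,1]$. Fix $\eta\in(0,1/2)$. Let $T^-$ be the set of $s$ for which some response to $K(p^s)$ puts probability at least $\eta$ on stakes below $l$. Define $T^+$ in the same way for stakes above $l$.

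Both sets are closed by (R3), and $0\in T^-$ by Step 1. Every $x\in K(p^1)$ has $t(x)\ge1-\theta-1/n\ge1/6>(n+1)\delta$. So all responses to $K(p^1)$ use stake $n+1$, and $1\in T^+$. The two sets are also disjoint. Otherwise, by (R2), one response would use both a stake below $l$ and a stake above $l$, contrary to (R1) and (i).

Since $[0,1]$ is connected, some $s$ lies in neither set. Every response to $K(p^s)$ then uses stake $l$ with probability more than $1-2\eta$. On $K(p^s)$, the leader's payoff at this stake is $f(x)=x_l-1/n$. Its range is an interval of length $\theta$, with upper end
\[
(1-\theta)p^s_l+\theta-\frac1n\ \ge\ \theta\Big(1-\frac1n\Big).
\]

\emph{Step 3: coupling.} Choose such a set and function for each follower, and couple the sets by Lemma~\ref{lem:couple}. The leader's payoffs lie in an interval of length $1$, so in each game her true payoff differs from $f$ by at most $2\eta$. Therefore $W^*\ge k\theta(1-1/n)-\theta-2k\eta$. Letting $\eta\to0$ gives the claim.
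\end{proof}

\subsection{The Assumptions are Needed}

The case $n=k=2$ is a real exception. There each $P_i$ is a segment, and a follower who best responds to its midpoint ensures that the leader's payoff range $[\ell_i,h_i]$ satisfies $(\ell_i+h_i)/2\le V_i^*$. By Lemma~\ref{lem:couple}, the leader then earns at most $\min(\ell_1+h_2,\ell_2+h_1)\le\ISV$.

Theorem~\ref{thm:every} says that (R1), (R2), (R3) and immunity to coupling are incompatible. Any three of the four can be had.

\begin{lemma}\label{lem:independent}
In every game, and for any two of (R1)--(R3), there is a rule that satisfies those two and has $\max_{q\in K}U_L(q,y)\le V^*$ for all $K$ and all $y\in\rho(K)$. Against such rules there is no coupling advantage.
\end{lemma}
\begin{proof}
Let $\rho(K)$ consist of the follower's strategies in Nash equilibria $(p,y)$ of the simultaneous game in which the leader is restricted to $K$. Equilibria exist by Kakutani's theorem, and limits of equilibria are equilibria. So (R1) and (R3) hold, and $\max_{q\in K}U_L(q,y)=U_L(p,y)\le V^*$. Any single-valued selection from this rule satisfies (R1) and (R2).

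Finally, $\rho(K)=\argmin_y\max_{q\in K}U_L(q,y)$ satisfies (R2) and (R3). By the minimax theorem, it holds the leader to $\max_{q\in K}\min_yU_L(q,y)\le V^*$.
\end{proof}

\section{Coupling Advantage in Almost Every Game}\label{sec:generic}

We now fix the followers' payoffs and rules, and let the leader's payoffs vary. A rule may be built around an estimate of her payoffs, however accurate, but it stays fixed as they vary.

A follower matrix is \emph{nondegenerate} if no leader strategy with support size $s$ has more than $s$ pure best responses. This standard condition holds for almost every matrix~\cite{vS}. If game $i$ has a unique Stackelberg strategy, we let $d_i+1$ be its support size. For a set $J$ of such games, put
\[
\kappa(J)=\sum_{i\in J:\,d_i\ge2}\Big(1-\frac1{d_i}\Big),\qquad\kappa=\kappa(\{1,\dots,k\}).
\]
Thus $\kappa>1$ exactly when three of the supports have size at least three, or two do and one of these has size at least four. A \emph{slab} of width $w$ is the set of points within distance $w/2$ of a hyperplane.

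\begin{theorem}\label{thm:generic}
Fix nondegenerate follower matrices $u_{F_1},\dots,u_{F_k}$ and regular rules $\rho_1,\dots,\rho_k$.
\begin{enumerate}[(a)]
\item There are finite unions of hyperplanes $H_i\subseteq\reals^{n_i\times m_i}$ with the following property. If $u_{L_i}\notin H_i$ for all $i$, then all Stackelberg strategies are unique, and $\kappa>1$ implies $W^*>\ISV$.
\item There are constants $N_i,C_i$, depending only on $u_{F_i}$, such that for every $\epsilon>0$ there are sets $S_i(\epsilon)$, each a union of at most $N_i$ slabs of width at most $C_i\epsilon$, with the following property. For all leader matrices, the games in $J=\{i:u_{L_i}\notin S_i(\epsilon)\}$ have unique Stackelberg strategies, and
\[
W^*\ge\ISV+\epsilon\,(\kappa(J)-1).
\]
\end{enumerate}
\end{theorem}

Some exceptional set is unavoidable, since zero-sum games have no coupling advantage against maxmin followers~\cite[Theorem 3]{CDR}. Part (a) shows that, for nondegenerate games with $\kappa>1$, that result does not survive a generic perturbation of the leader's payoffs. We prove the theorem after three lemmas.

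\subsection{Local Coordinates}

Fix a nondegenerate follower matrix. A \emph{corner} is a pair $(p^*,b_0)$ in which $b_0$ is a follower action and $p^*$ is a vertex of the polytope $\{p:b_0\in\BR(p)\}$. There are finitely many corners, and $V^*$ is the largest value of $U_L(p^*,b_0)$ among them~\cite{CS}. Distinct corners give distinct linear functions of $u_L$. So outside finitely many \emph{tie hyperplanes}, the optimal corner is unique, and hence so is the Stackelberg strategy.

\begin{lemma}[Coordinates at a Corner]\label{lem:corner}
Let $(p^*,b_0)$ be a corner whose support $S$ has size $d+1$. Then $p^*$ has exactly $d+1$ pure best responses $b_0,\dots,b_d$. The map
\[
p\mapsto\big(U_F(p,b_l)-U_F(p,b_0)\big)_{l=1,\dots,d}
\]
is an affine bijection from the affine hull of the face $\Delta(S)$ to $\reals^d$.
\end{lemma}
\begin{proof}
Let $b_1,\dots,b_r$ be the other pure best responses. Nondegeneracy gives $r\le d$. Suppose that a nonzero direction $v$ of the face leaves all $r$ payoff differences unchanged. Then $b_0$ is a best response to $p^*\pm\tau v$ for small $\tau$, so $p^*$ is not a vertex. Hence the differences define an injective affine map from a $d$-dimensional space to $\reals^r$. It follows that $r=d$ and that the map is bijective.
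\end{proof}

We write $p(x)$ for the inverse map, so that $p(0)=p^*$, and we use the convention $x_0=0$. Choose $\gamma>0$ so small that, for $x\in[-\gamma,\gamma]^d$, the point $p(x)$ lies in $\Delta(S)$ and all its pure best responses are among $b_0,\dots,b_d$. On this cube,
\begin{equation}\label{eq:local}
b_l\in\BR(p(x))\iff x_l=\max_{0\le j\le d}x_j.
\end{equation}
We identify subsets of the cube with their images under $p(\cdot)$. Taking $x=-\tau\one$ for small $\tau>0$, or $p^*$ itself if $d=0$, we see that
\begin{equation}\label{eq:strict}
\text{$p^*$ is a limit of points of $\Delta(S)$ at which $b_0$ is the only best response.}
\end{equation}
Finally, $U_L(p(x),b_0)=U_L(p^*,b_0)+\langle g,x\rangle$ for a \emph{gradient} $g=g(u_L)\in\reals^d$. The map $u_L\mapsto g(u_L)$ is linear, and it is surjective because $p(\cdot)$ is injective.

\subsection{Steering a Follower}

Fix a regular rule $\rho$ and a corner with $d\ge2$. Any small set can be moved deep into the best response region of $b_0$, where (R1) forces the response $b_0$. That would be costly for the leader. The next lemma shows that she can get almost the same response while the set almost contains $p^*$.

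\begin{lemma}[Steering]\label{lem:steer}
Let $Q\subseteq[-\gamma/4,\gamma/4]^d$ be nonempty, compact and convex, and let $\eta\in(0,1)$. There is a translate $z+Q\subseteq[-\gamma,\gamma]^d$ such that $\dist(0,z+Q)<\eta$ and every $y\in\rho(z+Q)$ puts probability more than $1-\eta$ on $b_0$.
\end{lemma}
\begin{proof}
Let $Z=[-3\gamma/4,3\gamma/4]^d$. For $z\in Z$, (R1) shows that $\rho(z+Q)$ lies in the simplex $Y$ on $b_0,\dots,b_d$. We write $y_l$ for the probability of $b_l$. The set $N=\{z\in Z:\dist(0,z+Q)<\eta\}$ is relatively open in $Z$. Define
\[
\psi(z)=\begin{cases}\{y\in\rho(z+Q):y_0\le1-\eta\}&\text{if }z\in N,\\ \rho(z+Q)&\text{if }z\in Z\setminus N.\end{cases}
\]
Suppose that the lemma fails. Then $\psi$ has nonempty values, and they are convex by (R2). Its graph is closed by (R3), because a sequence converging to a point of $N$ eventually lies in $N$.

Fix $y^\circ\in Y$ with full support and $y^\circ_0>1-\eta$. For $w=(w_0,\dots,w_d)\in[0,1]^{d+1}$, define $z(w)\in Z$ by $z(w)_l=\frac{3\gamma}4(w_l-w_0)$. Kakutani's theorem gives a pair $(w,y)$ with
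\[
w\in\argmax_{w'\in[0,1]^{d+1}}\langle w',y^\circ-y\rangle\qquad\text{and}\qquad y\in\psi(z(w)).
\]
Suppose that $y\ne y^\circ$. Then there are indices with $y_j<y^\circ_j$ and $y_l>y^\circ_l$, so $w_j=1$ and $w_l=0$. Every $x\in z(w)+Q$ now satisfies $x_j-x_l\ge\frac{3\gamma}4-\frac\gamma2>0$. By~\eqref{eq:local} and (R1) we get $y_l=0$, which contradicts $y_l>y^\circ_l$.

So $y^\circ\in\psi(z(w))$. By (R1), $y^\circ$ is a best response to some $x\in z(w)+Q$. Since $y^\circ$ has full support, \eqref{eq:local} forces $x=0$. Hence $z(w)\in N$, and the definition of $\psi$ gives $y^\circ_0\le1-\eta$. This is a contradiction.
\end{proof}

\subsection{Decoys}

Steering does not tell us where $p^*$ lies within the translated set. If it lay at the leader's favorite point, the set would be of no use to her. We show that a rule can arrange this for very few leaders.

\begin{definition}[Exploitable Gradient]
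A vector $g\in\reals^d$ is \emph{$\epsilon$-exploitable} if there is a compact convex set $Q$, on which $\langle g,\cdot\rangle$ has range $[0,\epsilon]$, with the following property. For every $\eta>0$ there is a translate $z+Q\subseteq[-\gamma,\gamma]^d$ such that $\langle g,z\rangle\ge-\epsilon/d-\eta$ and every response to $z+Q$ puts probability more than $1-\eta$ on $b_0$.
\end{definition}

Relative to $p^*$, such a set exposes the leader to a loss of at most about $\epsilon/d$, and offers her a gain of at least about $\epsilon(1-1/d)$.

\begin{lemma}[Decoys]\label{lem:decoy}
For every $\epsilon>0$ there is a unit vector $\nu\in\reals^d$ such that every $g$ with $|\langle\nu,g\rangle|>4\epsilon/\gamma$ is $\epsilon$-exploitable.
\end{lemma}
\begin{proof}
We first prove a claim: if each of $g^1,\dots,g^d$ has distance at least $4\epsilon/\gamma$ from the span of the others, then one of them is $\epsilon$-exploitable.

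Define $v_1,\dots,v_d$ by $\langle g^j,v_j\rangle=\epsilon$ and $\langle g^l,v_j\rangle=0$ for $l\ne j$. The Euclidean norm of $v_j$ is $\epsilon$ divided by the distance from $g^j$ to the span of the others, so it is at most $\gamma/4$. Let $Q$ be the convex hull of the $v_j$. Since $d\ge2$, each $\langle g^l,\cdot\rangle$ has range $[0,\epsilon]$ on $Q$. For $\eta\in(0,1)$, Lemma~\ref{lem:steer} gives a translate $z+Q$ whose responses put probability more than $1-\eta$ on $b_0$, where
\[
z=-\sum_j\lambda_jv_j+\zeta,\qquad\lambda\in\Delta_d,\quad\|\zeta\|<\eta.
\]
Some index $l$ has $\lambda_l\le1/d$, and then $\langle g^l,z\rangle\ge-\epsilon/d-\eta\|g^l\|$. One index $l$ occurs for arbitrarily small $\eta$. That $g^l$ is $\epsilon$-exploitable, which proves the claim.

Let $E$ be the set of vectors that are not $\epsilon$-exploitable, and let $E'\subseteq E$ be finite. We show that $E'$ lies within distance $4\epsilon/\gamma$ of a hyperplane through the origin. This is clear if $E'$ does not span $\reals^d$. Otherwise choose $g^1,\dots,g^d\in E'$ to maximize $|\det(g^1,\dots,g^d)|$. By the claim, some $g^j$ is within $4\epsilon/\gamma$ of the span $H$ of the others. Replacing $g^j$ by $g\in E'$ multiplies the absolute determinant by $\dist(g,H)/\dist(g^j,H)$. By maximality, all of $E'$ is within $4\epsilon/\gamma$ of $H$.

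Hence the closed subsets $\{\nu:|\langle\nu,g\rangle|\le4\epsilon/\gamma\}$ of the unit sphere, for $g\in E$, have the finite intersection property. By compactness they have a common point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We begin with (b). For each corner $c$ of game $i$ with $d\ge2$, let $\gamma_c$ be its radius, $g_c$ its gradient map, and $\nu_{c,\epsilon}$ the vector from Lemma~\ref{lem:decoy}. Let $S_i(\epsilon)$ be the union of the tie hyperplanes and the sets
\[
\{u_L:|\langle\nu_{c,\epsilon},g_c(u_L)\rangle|\le4\epsilon/\gamma_c\}.
\]
Since $g_c$ is surjective, its least singular value $s_c$ is positive, and each of these sets is a slab of width at most $8\epsilon/(\gamma_cs_c)$. The corners and the numbers $\gamma_c,s_c$ depend only on $u_{F_i}$.

Fix leader matrices and $\eta>0$. In each game choose an optimal corner $(p^*,b_0)$, and let $f_i=U_{L_i}(\cdot,b_0)$. We choose the sets $P_i$ as follows.
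\begin{itemize}
\item If $i\in J$ and $d_i\ge2$, the gradient at this corner is $\epsilon$-exploitable. We obtain a set $P_i$ whose responses put probability more than $1-\eta$ on $b_0$. The range of $f_i$ on $P_i$ has length $\epsilon$ and upper end at least $V_i^*+\epsilon(1-1/d_i)-\eta$.
\item For every other $i$, use~\eqref{eq:strict} to choose a singleton $P_i$ on which $f_i\ge V_i^*-\eta$ and $b_0$ is the only best response. By (R1), it is the only response.
\end{itemize}
Lemma~\ref{lem:couple} gives a coupled commitment on which $\sum_if_i\ge\ISV+\epsilon\kappa(J)-\epsilon-k\eta$. For any responses, the leader's true payoff in game $i$ differs from $f_i$ by at most $2\eta\max_{a,b}|u_{L_i}(a,b)|$. Letting $\eta\to0$ proves (b).

For (a), choose $\epsilon_t\to0$ so that $\nu_{c,\epsilon_t}$ converges to a unit vector $\nu_c$ for each of the finitely many corners above, in all $k$ games. Let $H_i$ consist of the tie hyperplanes of game $i$ and the hyperplanes $\{u_L:\langle\nu_c,g_c(u_L)\rangle=0\}$. If $u_{L_i}\notin H_i$ for all $i$, then $u_{L_i}\notin S_i(\epsilon_t)$ for all $i$ once $t$ is large. Part (b) then gives $W^*\ge\ISV+\epsilon_t(\kappa-1)$.
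\end{proof}

Because the constants do not depend on the rules, the gain grows linearly with the number of games.

\begin{corollary}
Let all followers have the same nondegenerate matrix. Draw the leader's matrices independently from a bounded density with bounded support, under which $d_i\ge2$ has probability $\beta>0$. There are $c>0$ and $k_0$ such that, for all $k\ge k_0$ and all regular rules fixed before the draw, $W^*\ge\ISV+ck$ with probability at least $1-e^{-ck}$.
\end{corollary}
\begin{proof}
The set $S_i(\epsilon)$ has probability $O(\epsilon)$, uniformly over rules. Fix $\epsilon$ so that this is at most $\beta/2$. By a Chernoff bound, at least $\beta k/4$ games lie in $J$ and have $d_i\ge2$, except with probability $e^{-\beta k/16}$. In that case $\kappa(J)\ge\beta k/8$, and Theorem~\ref{thm:generic}(b) applies.
\end{proof}

\begin{remark}[Consistency]
The commitments in~\cite{DKM,DFPS} must be consistent, meaning that the leader is indifferent among their elements. The advantages in Theorems~\ref{thm:every} and~\ref{thm:generic} survive this requirement if the leader may choose among the followers' responses. Let $\eta\to0$ along a subsequence on which the non-singleton sets converge. By (R3), the targeted action or stake is then played with probability one in some response. At least two of the ranges $[\ell_i,h_i]$ have a common positive length $r$, and the others have length $r$ or $0$. So the set $\{p\in\prod_iP_i:\sum_if_i(p_i)=\sum_ih_i-r\}$ has projections $P_i$, and the leader's payoff is constant on it.
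\end{remark}

\subsection{The Threshold is Exact}

\begin{theorem}\label{thm:sharp}
For all integers $d_1,\dots,d_k\ge0$ there are nondegenerate follower matrices, regular rules and nonempty open sets of leader matrices on which the following holds. Game $i$ has a unique Stackelberg strategy, of support size $d_i+1$. For every coupled commitment and all responses, the leader's worst-case payoff is at most
\[
\ISV+(\kappa-1)\max_i\,(h_i-\ell_i),
\]
where $[\ell_i,h_i]$ is her payoff range in game $i$. In particular, there is no coupling advantage if $\kappa\le1$.
\end{theorem}
\begin{proof}
For $d=0$, give both players one action, so that $\ell=h=V^*$. For $d\ge1$, give both players the actions $0,\dots,d$ and let $u_F$ be the identity matrix. Pure best responses lie in the support of $p$, so $u_F$ is nondegenerate. By Lemma~\ref{lem:corner}, every corner strategy is uniform on its support.

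Let $u_L(0,b)=0$ for all $b$. For $a\ne0$, let $u_L(a,0)=1$, and let $u_L(a,b)=1/4$ if $b\ne0$. The unique optimal corner is the uniform distribution on all actions with response $0$, and its value is $d/(d+1)\ge1/2$. Also, row $1$ of $u_L$ strictly dominates row $0$. Both properties persist on an open set of leader matrices.

Let $v=e_1-e_0$, and let $\Pi$ be the orthogonal projection along $v$. For $K\subseteq\Delta_{d+1}$, the set $\Pi K$ has dimension at most $d-1$. Among the points of $K$ that project to the centroid of $\Pi K$, let $\sigma(K)$ be the one furthest in direction $v$. Put $\rho(K)=\BR(\sigma(K))$. Since $\sigma(K+z)=\sigma(K)+z$, this rule is regular.

Let $y\in\rho(K)$, let $[\ell,h]$ be the range of $U_L(\cdot,y)$ on $K$, and let $q\in K$ attain $h$. By~\eqref{eq:MR} applied to $\Pi K$, there are $q'\in K$ and $\tau\ge0$ with
\[
\sigma(K)=\tfrac1d\,q+\big(1-\tfrac1d\big)q'+\tau v.
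\]
Row dominance gives $U_L(v,y)>0$. Hence $V^*\ge U_L(\sigma(K),y)\ge h-(1-1/d)(h-\ell)$. Summing over the games gives $\sum_ih_i\le\ISV+\kappa\max_i(h_i-\ell_i)$, and Lemma~\ref{lem:couple} completes the proof.
\end{proof}

\section{The Least Exploitable Rule}\label{sec:least}

We next ask how small a follower can keep the gap without using the leader's payoffs. We take those payoffs to be nonnegative, so that the ratio cannot be inflated by subtracting a constant. Against maxmin followers the gap is then still unbounded, already for $n=k=2$~\cite[Theorem 4]{CDR}. No regularity is assumed in this section.

\begin{theorem}\label{thm:least}
Let $n,k\ge2$. Suppose that each follower's response is a single mixed strategy, given by an arbitrary function of his own payoff matrix and his own set. Consider all $k$-tuples of games with $n$ leader actions each, any numbers of follower actions, nonnegative leader payoffs and $\ISV>0$. The supremum of the coupling gap over these tuples is at least $n(k-1)/k$. Equality holds if every follower best responds to the centroid of his set.
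\end{theorem}
\begin{proof}
For the lower bound, fix $\delta>0$ and a finite set $R\subseteq\Delta_n$ that comes within Euclidean distance $\delta$ of every point of $\Delta_n$. The follower reports some $r\in R$ and receives the quadratic score $u_F(a,r)=2r_a-\|r\|^2$. Then $U_F(p,r)=\|p\|^2-\|p-r\|^2$, so every pure best response to $p$ is within $\delta$ of $p$.

Let $y$ be the follower's response to the full simplex. Choose $a^*$ with $\mathbb E_{r\sim y}[r_{a^*}]\le1/n$. Set $u_L(a^*,r)=1/(r_{a^*}+\delta)$, and $u_L(a,r)=0$ for $a\ne a^*$. If $r$ is a best response to $p$, then $U_L(p,r)=p_{a^*}/(r_{a^*}+\delta)\le1$. So $0<V^*\le1$. On the other hand, Jensen's inequality gives $U_L(a^*,y)\ge n/(1+n\delta)$.

Do this for each follower, and couple the $k$ full simplices by Lemma~\ref{lem:couple}. Since every $\ell_i\ge0$, we get $W^*\ge(k-1)n/(1+n\delta)$, while $\ISV\le k$. Now let $\delta\to0$.

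For the upper bound, suppose that $y_i$ is a best response to the centroid $c_i$ of $P_i$. Let $[\ell_i,h_i]$ be the range of $U_{L_i}(\cdot,y_i)$ on $P_i$. By~\eqref{eq:MR}, $V_i^*\ge U_{L_i}(c_i,y_i)\ge\frac1nh_i+\frac{n-1}n\ell_i$. Bounding the minimum in Lemma~\ref{lem:couple} by the average over $j$ gives
\[
W(P)\le\sum_i\Big(\frac{k-1}kh_i+\frac1k\ell_i\Big)\le\frac{n(k-1)}k\sum_i\Big(\frac1nh_i+\frac{n-1}n\ell_i\Big)\le\frac{n(k-1)}k\,\ISV.
\]
The middle step uses $\ell_i\ge0$ and $(n-1)(k-1)\ge1$.
\end{proof}

\section{Followers Who See the Whole Commitment}\label{sec:urn}

So far each follower has responded only to his own set. We now let two followers reason about the source of the ambiguity itself. Fix a finite set $\Omega$ of states, such as the possible compositions of an urn. The leader publicly commits to maps $v_i:\Omega\to\Delta_{n_i}$ for $i=1,2$, and evaluates them at her worst state. Follower $i$ chooses $y$ to maximize
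\[
I_i\Big(\big(U_{F_i}(v_i(\omega),y)\big)_{\omega\in\Omega}\Big).
\]
We assume that $I_i:\reals^\Omega\to\reals$ is continuous and quasiconcave, and that it increases strictly when all coordinates increase strictly. These are uncertainty-averse preferences in the sense of~\cite{CMMM}. They include expected utility.

\begin{definition}[Locally Bayesian]
Follower $i$ is \emph{locally Bayesian} with prior $\pi\in\Delta(\Omega)$ at level $u$ if $I_i(u\one+w)=I_i(u\one)$ for all sufficiently small $w$ with $\langle\pi,w\rangle=0$.
\end{definition}

Call a corner $(p^*,b)$ \emph{transversal} if $U_L(\cdot,b)$ and $U_F(\cdot,b)$ are linearly independent on the directions of the face spanned by the support of $p^*$. In almost every game, every corner with support size at least three is transversal.

\begin{theorem}\label{thm:urn}
Consider two games with nondegenerate follower matrices and transversal optimal corners $(p_i^*,b_i)$. Let $u_i^*=U_{F_i}(p_i^*,b_i)$. At least one of the following holds.
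\begin{enumerate}[(a)]
\item There is a commitment under which $b_i$ is the only optimal response of follower $i$, and the leader receives the same payoff in every state, strictly above $\ISV$.
\item There is a single prior $\pi$ such that each follower $i$ is locally Bayesian with prior $\pi$ at level $u_i^*$.
\end{enumerate}
Conversely, if both followers maximize expected utility under one prior, then no commitment guarantees more than $\ISV$.
\end{theorem}

For example, (a) holds if $|\Omega|\ge2$ and just one follower has $I(w)=\sum_\omega\mu_\omega\phi(w_\omega)$, with $\mu$ of full support and $\phi$ increasing and strictly concave. The curvature of $\phi$ may be arbitrarily slight.

\begin{proof}
Following~\cite{RSS}, say that $\pi\in\Delta(\Omega)$ \emph{supports} $w$ for follower $i$ if $I_i(w')\ge I_i(w)$ implies $\langle\pi,w'\rangle\ge\langle\pi,w\rangle$. The supporting priors form a correspondence with nonempty convex values and a closed graph (Lemma~\ref{lem:support}).

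By transversality, there are face directions $\alpha_i,\beta_i$ with
\[
U_{L_i}(\alpha_i,b_i)=U_{F_i}(\beta_i,b_i)=1,\qquad U_{F_i}(\alpha_i,b_i)=U_{L_i}(\beta_i,b_i)=0.
\]
Fix $r>0$ so that $p+s\alpha_i+s'\beta_i$ is a mixed strategy whenever $|s|,|s'|\le2r$ and $p$ is a point of the face close enough to $p_i^*$. By~\eqref{eq:strict}, choose such points $p_i^t\to p_i^*$ at which $b_i$ is the only best response. Put $u_i^t=U_{F_i}(p_i^t,b_i)$.

Let $w\in[-r,r]^\Omega$. By Kakutani's theorem, there is a prior $\pi_i^t$ that supports $w+(u_i^t-\langle\pi_i^t,w\rangle)\one$ for follower $i$. Along a subsequence, which may depend on $i$ and $w$, these priors converge to some $\pi_i(w)$. This limit supports $w+(u_i^*-\langle\pi_i(w),w\rangle)\one$.

\emph{Case 1: $\pi_1(w_1)\ne\pi_2(w_2)$ for some $w_1,w_2$.} Index both subsequences by $t$. Choose $\tau\in[-r,r]^\Omega$ with $\langle\pi_2(w_2)-\pi_1(w_1),\tau\rangle>0$. Put $\tau_1=\tau$ and $\tau_2=-\tau$, and let
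\[
v_i(\omega)=p_i^t+\big(\tau_i(\omega)-\langle\pi_i^t,\tau_i\rangle\big)\alpha_i+\big(w_i(\omega)-\langle\pi_i^t,w_i\rangle\big)\beta_i.
\]
Action $b_i$ gives follower $i$ the payoff vector $w_i+(u_i^t-\langle\pi_i^t,w_i\rangle)\one$, which $\pi_i^t$ supports. The $\pi_i^t$-mean of $v_i$ is $p_i^t$. So every other strategy gives a payoff vector with a smaller $\pi_i^t$-mean, and is strictly worse. In every state the leader receives
\[
U_{L_1}(p_1^t,b_1)+U_{L_2}(p_2^t,b_2)+\langle\pi_2^t-\pi_1^t,\tau\rangle.
\]
This exceeds $\ISV$ for large $t$, so (a) holds.

\emph{Case 2: all the priors $\pi_i(w)$ equal one prior $\pi$.} Let $w\in[-r,r]^\Omega$ satisfy $\langle\pi,w\rangle=0$. Then $\pi$ supports both $u_i^*\one+w$ and $u_i^*\one$, and these vectors have the same mean. Lowering either of them by any positive constant makes it strictly worse than the other. By continuity the follower is indifferent between them, so (b) holds.

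For the converse, each follower best responds to $\bar v_i=\mathbb E_\pi[v_i(\omega)]$. The leader's worst payoff is at most its $\pi$-mean, which is $\sum_iU_{L_i}(\bar v_i,y_i)\le\ISV$.
\end{proof}

\section{Appendix}

\subsection{Additional Proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Each objective is continuous and concave in $y$. So its set of maximizers is nonempty and convex, which gives (R2).

Suppose that $y$ is a best response to no point of $K$. By compactness, $\min_{p\in K}\max_{y'}\big(U_F(p,y')-U_F(p,y)\big)>0$. By the minimax theorem, some $y'$ beats $y$ by a positive constant at every $p\in K$. Each listed objective is then strictly larger at $y'$ than at $y$. This gives (R1).

Each map $(z,y)\mapsto J(K+z,y)$ is continuous. This is immediate for (a), (b) and (c). For (d), the centroid and the Steiner point commute with translations. The point of maximum entropy is unique by strict concavity, and hence varies continuously with $z$. Continuity passes to convex combinations. Taking limits in $J(K+z_t,y_t)\ge J(K+z_t,y')$ now gives (R3).
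\end{proof}

\subsection{Additional Proofs from Section~\ref{sec:urn}}

\begin{lemma}\label{lem:support}
Let $I$ satisfy the assumptions of Section~\ref{sec:urn}. The correspondence that sends $w$ to its set of supporting priors has nonempty convex values and a closed graph.
\end{lemma}
\begin{proof}
The convex set $\{w':I(w')\ge I(w)\}$ is disjoint from the open convex set of vectors that are smaller than $w$ in every coordinate. A nonzero linear functional that separates the two sets, and is larger on the first, must be nonnegative. After normalization it is a supporting prior. The supporting priors are defined by linear inequalities, so they form a convex set.

Now let $\pi_t$ support $w_t$, with $\pi_t\to\pi$ and $w_t\to w$. If $I(w')\ge I(w)$ and $\delta>0$, then $I(w'+\delta\one)>I(w_t)$ for large $t$. Hence $\langle\pi_t,w'\rangle+\delta\ge\langle\pi_t,w_t\rangle$. Letting $t\to\infty$ and then $\delta\to0$ shows that $\pi$ supports $w$.
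\end{proof}

\end{document}
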